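# LDA Topic Assignments with Tight Guarantees under Finite Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give tight approximation guarantees for the maximum a posteriori (MAP) assignment of topics to words in Latent Dirichlet Allocation. Breuer (2025) obtained a $1-1/e$ approximation under a sparsity budget, but only in the limit $\alpha\to\infty$, where the Dirichlet prior drops out of the objective. We remove this restriction at the same cost per iteration. For any prior with parameters at least $1/2$, a deterministic algorithm using $t$ topic-document links reaches normalized log posterior $(1-e^{-t/B})(\mathrm{OPT}_B-N)$. Here $N$ is the number of words and $\mathrm{OPT}_B$ is the optimum with $B\le t$ links. We prove that this entire curve is optimal unless P = NP. The additive loss vanishes as $\alpha\to\infty$, recovering Breuer's theorem. Smaller priors are covered with one further term, which we show cannot be dropped in general. Finally, we give a parallel algorithm with nearly linear work whose running time is logarithmic in the number of documents.

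## 1 Introduction

Latent Dirichlet Allocation (LDA) [1] is often used as a measurement tool. A researcher fixes a collection of topics, infers which topic produced each word, and passes these labels to a regression or a causal analysis. The natural labels are the MAP assignments, which are NP-hard to compute [18].

Breuer [3] recently gave a fast approximation algorithm, E-LDA, for the version of this problem in which the average number of topics per document is bounded. His main theorem [3, Theorem 2] gives a $1-1/e$ approximation for the corpus and for each document, at every sparsity level, in a single run. Three obstacles separate this result from the LDA posterior used in practice.

**The existing guarantee requires an infinite prior.** The analysis in [3] takes $\alpha\to\infty$, leaving only the likelihood. Common choices are $\alpha=1$ or $\alpha=0.1$, and the difference can be large. Suppose that $\kappa$ nearly identical topics are each slightly best on a $1/\kappa$ share of a long document. Maximizing the likelihood uses all of them. At any fixed $\alpha$, this loses about $\log\kappa$ nats per word compared with using just one.

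**A finite prior destroys submodularity.** The prior rewards words for sharing a topic. As a result, two topics can be useful together although neither is useful alone (Section 3). This rules out the standard analysis of Greedy [17] and of its parallel versions [4, 7].

**Guarantees for related objectives do not cover general likelihoods.** Sontag and Roy [18] solve the finite-prior problem exactly when a document uses few topics. The closest approximation result concerns minimum entropy set cover [14], where Cardinal, Fiorini and Joret [6] proved that an additive error of one nat is achievable and optimal. Other concave costs are treated in [5]. In LDA terms, minimum entropy set cover has one long document, no sparsity budget, and word probabilities that all equal zero or one common value.

> *How well can sparse MAP assignments be approximated when the Dirichlet prior is kept in the objective?*

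**Our contribution.** We extend Breuer's theorem to every Dirichlet prior, symmetric or not, with the same running time (Theorem 1). For every fixed $\alpha\ge1/2$, we show that the resulting trade-off between posterior probability and sparsity is optimal (Theorem 2). In particular, the approximation threshold of the unconstrained problem of Sontag and Roy is a factor of exactly $e$ per word.

**Parallel guarantees.** We also extend the parallel guarantee [3, Theorem 3] to every prior (Theorem 3). The number of gradient rounds is independent of the number of documents. Documents interact only through one final allocation of the budget.

**Technical overview.** There are three steps. First, we replace the convex prior by its tangent lines, a device known from facility location with concave costs [13]. Each tangent defines an expansion move in the sense of [2]; see [9] for such moves with label costs. For Dirichlet parameters at least $1/2$, the tangents' intercepts total at most one nat per word. This replaces submodularity in the greedy analysis. Gains need not decrease over time, so sharing a budget among documents needs a separate argument.

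Second, we prove hardness using the set systems of Feige, Lovász and Tetali [12], following [6]. The new issue is that an assignment may leave words poorly explained and pool them in one topic. We must bound likelihood, entropy and sparsity together.

Third, we parallelize through a concave relaxation. We borrow Poisson rounding from [10], multiplicative updates with a look-ahead gradient from [11], and benefit-to-cost selection from work on submodular objectives with costs [15, 16]. To obtain the optimal additive constant, we compare each stage with a different set of tangents.

## 2 The sparse MAP problem at a finite prior

Let $D$ be a corpus of nonempty documents with $N$ words in total and at most $\ell$ words each. We are given topics $\phi_1,\dots,\phi_K$ with positive entries and Dirichlet parameters $\alpha_1,\dots,\alpha_K>0$. An assignment $Z$ gives word $w_{d,i}$ a topic $z_{d,i}$. Let $n_{d,\tau}$ count the words of $d$ assigned to $\tau$. Integrating out the topic proportions gives [18]

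$$
P(Z\mid D)\ \propto\ \prod_{d\in D}\Big(\prod_{i}\phi_{z_{d,i}}[w_{d,i}]\prod_{\tau}\frac{\Gamma(\alpha_\tau+n_{d,\tau})}{\Gamma(\alpha_\tau)}\Big).
$$

A *link* of $Z$ is a pair $(\tau,d)$ with $n_{d,\tau}>0$. A budget of $B=\kappa|D|$ links allows $\kappa$ topics per document on average.

**Normalization.** Following [3], we measure the log posterior from a placeholder topic $0$, which feasible assignments may not use. Its weights are any numbers with $0<\phi_0[w]\le\min_{\tau\ge1}\phi_\tau[w]$, and its parameter is $\alpha_0=\min_{\tau\ge1}\alpha_\tau$. For a document $d$ with $n$ words, we drop the index $d$ and define

$$
u_{i\tau}=\log\frac{\phi_\tau[w_i]}{\phi_0[w_i]}\ge0,\qquad
h_\tau(j)=\log\frac{\alpha_\tau+j}{\alpha_0},\qquad
g_\tau(m)=\sum_{j=0}^{m-1}h_\tau(j).
$$

The objective is

$$
F_d(z)=\sum_i u_{iz_i}+\sum_{\tau=0}^K g_\tau(n_\tau)-g_0(n),\qquad F(Z)=\sum_{d}F_d(z_d).
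$$

Thus $F(Z)$ equals $\log P(Z\mid D)$ plus a constant, and the all-placeholder assignment has value $0$. Let $\mathrm{OPT}_B$ be the maximum of $F$ with at most $B$ links. Let $\mathrm{OPT}_{d,k}$ be the maximum of $F_d$ with at most $k$ topics.

**The prior enters our bounds through three constants:**

$$
\beta=\min\{1,\ell/\alpha_0\},\qquad
\Lambda=\mathbf 1[\alpha_0<\tfrac12]\log\frac{\ell}{\alpha_0},\qquad
\Lambda'=\mathbf 1[\alpha_0<1]\log\frac{\ell}{\alpha_0}.
$$

We include the symmetric limit $\alpha=\infty$ by setting $h_\tau\equiv0$ and $\beta=\Lambda=\Lambda'=0$. The maximum of $F$ over assignments using a given link set is then the objective $\dot f$ of [3].

Logarithms are natural. Running times count arithmetic, $\log$, $\exp$ and floor as single operations.

## 3 The objective is not submodular, but its tangents suffice

Take $\alpha=1$, a document with two words, and three topics with scores $u_{\cdot1}=(1.5,0)$, $u_{\cdot2}=(0,1.5)$ and $u_{\cdot3}=(1,1)$. Separating the two words costs $\log2$. The topic sets $\{3\}$, $\{1,3\}$ and $\{2,3\}$ all have optimal value $2$. The set $\{1,2,3\}$ has value $3-\log2>2$, which violates submodularity.

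**Offers.** Extend $g_\tau$ to real arguments by linear interpolation. It is convex, and for each integer $j\ge0$,

$$
g_\tau(m)\ge m\,h_\tau(j)-c_\tau(j),\qquad c_\tau(j):=\sum_{r=0}^{j-1}\big(h_\tau(j)-h_\tau(r)\big), \tag{1}
$$

with equality for $m\in[j,j+1]$. The intercept $c_\tau(j)$ is nondecreasing in $j$, and $c_\tau(0)=0$.

An *offer* is a pair $o=(\tau,j)$ with $0\le j<n$. It *bids* $v_{io}=u_{i\tau}+h_\tau(j)$ for word $i$ and has *fee* $c_o=c_\tau(j)$. The *standing offers* of an assignment $z$ are the pairs $(\tau,n_\tau-1)$ with $n_\tau>0$. Let $\sigma(z)$ be their total fee. Let $y_i$ be the bid for word $i$ by the standing offer of its own topic. By the equality case of (1),

$$
F_d(z)+g_0(n)=\sum_i y_i-\sigma(z). \tag{2}
$$

**Lemma 1.** *For all $\tau$ and $0\le j<\ell$, we have $c_\tau(j)\le\beta(j+1)+\Lambda$ and $c_\tau(j)\le\beta j+\Lambda'$. In particular, if $z$ uses at most $s$ topics, counting the placeholder, then $\sigma(z)\le\beta n+\Lambda s$.*

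The *gain* of an offer $o$ at $z$ is $\sum_i(v_{io}-y_i)_+-c_o$. To *accept* $o=(\tau,j)$, we move every word with $v_{io}>y_i$ to $\tau$. Let $\gamma(z)$ be the largest gain of an offer with $\tau\ge1$. Offers with $j=0$ have no fee, so $\gamma(z)\ge0$.

**Lemma 2.** *An offer with gain $\gamma(z)$ can be found in time $O(nK)$, and accepting it increases $F_d$ by at least $\gamma(z)$. For every feasible $z^*$ with at most $k$ topics,*

$$
k\,\gamma(z)\ \ge\ F_d(z^*)-F_d(z)-\sigma(z).
$$

Both proofs are in Appendix A.

## 4 A fast serial algorithm for every prior

We keep the initialization and heap of [3], and replace marginal values by gains of offers.

> **Expand-LDA**
>
> 1. Assign each document entirely to its best single topic. Count this as one iteration per document.
> 2. Put the documents in a max-heap with keys $\gamma(z_d)$.
> 3. In each further iteration, extract the top document, accept its best offer, and reinsert it with its new key.

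Let $Z_t$ be the assignment after $t\ge|D|$ iterations.

**Theorem 1.** *For every Dirichlet prior, Expand-LDA is deterministic and takes $O(\log|D|+\ell K)$ time per iteration.*

*(a) The assignment $Z_t$ has at most $t$ links. Simultaneously for all $t\ge B\ge|D|$,*

$$
F(Z_t)\ \ge\ \big(1-e^{-t/B}\big)\big(\mathrm{OPT}_B-\beta N-\Lambda t\big).
$$

*(b) After document $d$ has received $j\ge1$ iterations, it uses at most $j$ topics. For every $k\ge1$, its assignment satisfies*

$$
F_d(z_d)\ \ge\ \big(1-(1-1/k)^j\big)\big(\mathrm{OPT}_{d,k}-\beta|d|-\Lambda j\big).
$$

The proof is in Appendix B. Setting $\alpha=\infty$, $t=B$ and $j=k$ recovers the running time and the guarantees of [3, Theorem 2] at every feasible budget. For $\alpha_0\ge1/2$, the only correction is at most one nat per word, regardless of the topics and the document lengths.

**Corollary 1.** *Let $\alpha_0\ge1/2$, $\varepsilon\in(0,1)$ and $R=1+\max_{d,i,\tau}\big(u_{i\tau}+\log(\alpha_\tau/\alpha_0)\big)$. After $t=\lceil N\log(eR/\varepsilon)\rceil$ iterations,*

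$$
P(Z_t\mid D)\ \ge\ e^{-(1+\varepsilon)N}\max_Z P(Z\mid D).
$$

**Corollary 2.** *Suppose $\phi_0[w]\le e^{-(e-1)(\beta+\Lambda)}\min_{\tau\ge1}\phi_\tau[w]$ for all $w$. Then $F(Z_B)\ge(1-1/e)\mathrm{OPT}_B$ for all $|D|\le B\le N$.*

For $\alpha_0\ge1/2$, a factor of $1/6$ suffices in Corollary 2. In particular, the infinitesimal placeholder of [3] gives the plain ratio $1-1/e$ for every prior. Lowering the placeholder makes any ratio easier to attain, so Theorem 1 is most informative with the highest permitted placeholder.

## 5 The guarantee is optimal unless P = NP

Write $\mathrm{OPT}_\infty$ for the optimum without a budget.

**Theorem 2.** *The following hold for a single document, a symmetric prior $\alpha$, and every fixed $\eta>0$.*

*(a) Fix $\alpha\in(0,\infty)$, $G\ge1$ and $T\in[1,\infty]$. It is NP-hard to distinguish*

$$
\mathrm{OPT}_B\ge(G-\eta)N\qquad\text{from}\qquad \mathrm{OPT}_{TB}\le\big((1-e^{-T})(G-1)+\eta\big)N.
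$$

*(b) If $\alpha$ is part of the input, it is NP-hard to find $Z$ with at most $B$ links and*

$$
F(Z)\ge(1-1/e)(\mathrm{OPT}_B-N)-(1/e-\eta)\Lambda B.
$$

The proof is in Appendix C. For $\alpha\ge1/2$, part (a) matches Theorem 1 at every budget ratio $T=t/B$ and every value $G\ge1$ of the optimum per word. The case $G=1$ rules out a purely multiplicative guarantee valid for every placeholder. The case $T=\infty$ shows that Corollary 1 is optimal; this endpoint is essentially the lower bound of [6].

Part (b) shows that a term of order $\Lambda B$ is needed as $\alpha\to0$. Theorem 3 below attains its coefficient $1/e$.

## 6 Parallel time logarithmic in the number of documents

Fix a document with $n$ words and an accuracy $\varepsilon=1/q$, where $q\ge2$ is an integer. Let $\mathcal O$ contain the offers $(\tau,j)$ with $\tau\ge1$ for which $j=0$ or $j=\lceil(1+\varepsilon)^r\rceil$ for an integer $r\ge0$. Then $M:=|\mathcal O|=O(K\varepsilon^{-1}\log2\ell)$.

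We also use the placeholder offer $(0,j_0)$ with $j_0=\lfloor n/e\rfloor$. It bids $y=h_0(j_0)$ for every word. Put $a_{io}=(v_{io}-y)_+$ and $W=\max_{o\in\mathcal O}\sum_i a_{io}$. For $x\in\mathbb R_{\ge0}^{\mathcal O}$, define

$$
f(x)=\sum_i\int_0^\infty\Big(1-\exp\Big(-\sum_{o:\,a_{io}>\xi}x_o\Big)\Big)d\xi,\qquad
\Psi(x)=f(x)-c\cdot x+C,
$$

where $C=ny-c_0(j_0)-g_0(n)$. Both functions are concave. The algorithm tries several prices $\lambda$ for a link and interpolates between the resulting solutions.

> **Parallel-Expand-LDA** (budget $|D|\le B\le N$)
>
> 1. In parallel, for each document with $W>0$ and each $\lambda=W(1+\varepsilon)^{-r}$, where $r=0,\dots,\lceil\log_{1+\varepsilon}(n/\varepsilon)\rceil$:
>    - Set $b_o=c_o+\lambda$ and $x_o=\varepsilon W/(Mb_o)$ for all $o\in\mathcal O$.
>    - For stages $s=0,\dots,q-1$, let $p_s=e^{s\varepsilon-1}$. Call $o$ *active* if $p_s\,\partial_of((1+\varepsilon)x)>b_o$. While some offer is active, multiply all active coordinates by $1+\varepsilon$.
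>    - Call the result $x^\lambda$.
> 2. For each document, let $X$ consist of $0$ and the vectors $x^\lambda$. For $j=1,\dots,n$, let $H_d(j)$ be the maximum of $\mathbb E\,\Psi(x)$ over distributions on $X$ with $\mathbb E\|x\|_1\le j$.
> 3. Choose integers $1\le j_d\le|d|$ with sum $B$ that maximize $\sum_dH_d(j_d)$.
> 4. For each document, let $\bar x$ be the mean of a distribution attaining $H_d(j_d)$. Make $j_d$ independent draws, each returning $o$ with probability $\bar x_o/j_d$ and otherwise nothing. Give each word to its highest bidder among the drawn offers and $(0,j_0)$.
> 5. Move the placeholder's words to one real topic already in use, or to any real topic if none is in use. Keep the better of this assignment and the best single-topic assignment.

**Theorem 3.** *For every Dirichlet prior, the output $Z$ has at most $B$ links, and*

$$
\mathbb E\,F(Z)\ \ge\ (1-1/e)(\mathrm{OPT}_B-\beta N)-\Lambda'\big(B/e+|D|\big)-11\varepsilon\big(\mathrm{OPT}_B+\beta N+\Lambda'B\big).
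$$

*The same bound holds for each document, viewed as a corpus with budget $j_d$. The algorithm uses $O\big(\varepsilon^{-2}(\log(K/\varepsilon)+\log\log3\ell)\big)$ rounds of gradient evaluations. On a concurrent-read PRAM it takes time*

$$
O\big(\log|D|+\varepsilon^{-2}\log^2(K\ell/\varepsilon)\big)
$$

*and work $NK\cdot\mathrm{poly}(\varepsilon^{-1},\log K\ell)+O(N\log N)$. The best of $O(\varepsilon^{-1}\log(1/\delta))$ independent repetitions of steps 4 and 5 meets the corpus bound with probability $1-\delta$, with $12\varepsilon$ in place of $11\varepsilon$.*

The proof is in Appendix D. For $\alpha_0\ge1$ we have $\Lambda'=0$, so the bound matches Theorem 2(a) at $T=1$, up to the $\varepsilon$ term.

At $\alpha=\infty$ the ratio is $1-1/e-11\varepsilon$. The round bounds in [3, Theorem 3] and [7] contain a factor $\log(K|D|)$, whereas ours does not depend on $|D|$. The models differ: those algorithms use a value oracle, while ours computes gradients from the data. The PRAM bounds include that computation.

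## 7 Conclusion

The guarantees of E-LDA extend to finite priors at no asymptotic cost in running time. For $\alpha\ge1/2$, the prior costs at most one nat per word, and this loss is unavoidable at every fixed $\alpha$. For fixed $\alpha<1/2$ our bounds differ by the term $\Lambda t$, and the exact threshold remains open. All results here are theoretical; we have not evaluated the algorithms on text data.

## A Deferred proofs for offers

Each $g_\tau$ is convex with $g_\tau(0)=0$, and hence superadditive. This gives two facts.

**Fact 1.** *Take any list of offers and give each word to one of them. The resulting assignment $z$ satisfies*

$$
F_d(z)+g_0(n)\ge(\text{sum of the winning bids})-(\text{sum of all fees in the list}).
$$

Apply (1) to the number of words won by each offer, which may be zero. Then use superadditivity to combine offers with the same topic.

**Fact 2.** *Moving all placeholder words to one real topic $\tau$ does not decrease $F_d$.*

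This holds because $u_{i\tau}\ge0=u_{i0}$ and $g_\tau(m+m')\ge g_\tau(m)+g_\tau(m')\ge g_\tau(m)+g_0(m')$.

**Proof of Lemma 1.** The claim is trivial when $j=0$ or $\alpha=\infty$. Otherwise write $\alpha=\alpha_\tau$ and $c^\alpha(j)=\sum_{r<j}\log\frac{\alpha+j}{\alpha+r}$. If $\beta<1$, then $c^\alpha(j)\le j^2/\alpha_0\le\beta j$. So assume $\beta=1$.

For $\alpha\ge1$,

$$
c^\alpha(j)-c^\alpha(j-1)=j\log\Big(1+\frac1{\alpha+j-1}\Big)\le1,
$$

and hence $c^\alpha(j)\le j$. For $\alpha<1$, separating the term $r=0$ gives

$$
c^\alpha(j)=\log\frac{\alpha+j}{\alpha}+c^{\alpha+1}(j-1)\le\log\frac{\ell}{\alpha_0}+j-1.
$$

This proves the second bound, and also the first when $\alpha_0<1/2$.

Now let $\alpha\ge1/2$. The quantity $c^\alpha(j)$ decreases with $\alpha$. Concavity gives $\log(r+\frac12)\ge\int_r^{r+1}\log x\,dx$. Therefore

$$
c^\alpha(j)\le\sum_{r=0}^{j}\log\frac{j+1/2}{r+1/2}\le(j+1)\log(j+1)-\int_0^{j+1}\log x\,dx=j+1.
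$$

Summing the first bound over the standing offers bounds $\sigma(z)$. ∎

**Proof of Lemma 2.** Apply Fact 1 to the standing offers together with an accepted offer $o$. The winning bids total $\sum_i\max(y_i,v_{io})$, and the fees total $\sigma(z)+c_o$. By (2), $F_d$ increases by at least the gain of $o$.

Next consider the standing offers of $z^*$, with bids $y_i^*$. The offer of topic $\tau$ has gain at $z$ at least $\sum_{i:z_i^*=\tau}(y_i^*-y_i)-c_\tau(n^*_\tau-1)$. There are at most $k$ such offers. Summing and applying (2) to both assignments gives

$$
k\gamma(z)\ge\sum_iy_i^*-\sigma(z^*)-\sum_iy_i=F_d(z^*)-F_d(z)-\sigma(z).
$$

For the running time, fix $\tau$. Offer $(\tau,j)$ outbids $y_i$ exactly when $j>\alpha_0e^{y_i-u_{i\tau}}-\alpha_\tau$. Bucket the words by the least such $j\ge0$, discarding those for which it is at least $n$. Prefix sums give, for every $j$, the number $m_j$ of words won and their total $S_j$ of $u_{i\tau}-y_i$. Another prefix sum gives all fees. The gains $S_j+m_jh_\tau(j)-c_\tau(j)$ therefore take $O(n)$ time per topic. When $\alpha=\infty$, all offers of a topic coincide and one sum suffices. ∎

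## B Analysis of Expand-LDA

Each iteration adds at most one link. The running time follows from Lemma 2 and the cost of heap operations.

**One document.** Let $z^0$ be the all-placeholder assignment, and let $z^s$ be the assignment after the document's $s$th iteration. For all $s\ge0$,

$$
F_d(z^{s+1})\ge F_d(z^s)+\gamma(z^s).
$$

For $s\ge1$ this is Lemma 2. For $s=0$, accept the best offer at $z^0$ and apply Fact 2. This yields a single-topic assignment of value at least $\gamma(z^0)$, and $z^1$ is at least as good. In particular, $F_d(z^s)$ is nonnegative and nondecreasing.

Suppose the document receives $j$ iterations. Fix a feasible $z^*$ with at most $k$ topics, and put

$$
V=\big(F_d(z^*)-\beta n-\Lambda j\big)_+,\qquad r_s=V-F_d(z^s).
$$

For $0\le s\le j$, the assignment $z^s$ uses at most $j$ topics. If $V>0$, Lemmas 1 and 2 give

$$
r_s\le k\,\gamma(z^s). \tag{3}
$$

If $V=0$, then (3) holds because $r_s\le0$. Consequently $r_{s+1}\le(1-1/k)r_s$ for $s<j$, and

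$$
r_s\le(1-1/k)^sV\le e^{-s/k}V\qquad(0\le s\le j). \tag{4}
$$

Taking $s=j$ and $z^*$ optimal proves Theorem 1(b).

**Sharing the budget.** Let $Z^*$ attain $\mathrm{OPT}_B$, using $k_d\ge1$ topics in document $d$. Suppose $d$ receives $j_d$ of the first $t$ iterations. Define $V_d$ and $r_{d,s}$ as above, with $z^*=z_d^*$, $k=k_d$ and $j=j_d$. Put $T=t/B\ge1$.

If $t=|D|$, then all $j_d=k_d=1$, and (4) proves part (a). Otherwise let $\lambda\ge0$ be the smallest key extracted in these iterations. Fix $d$ and drop its index. We have

$$
r_{s+1}\le r_s-\lambda\quad(1\le s<j),\qquad r_j\le k\lambda. \tag{5}
$$

The first inequality holds because every extracted key is at least $\lambda$. For the second, consider the moment when $\lambda$ was extracted. The key of $d$ was then at most $\lambda$, so (3) bounded its residual by $k\lambda$. Residuals never increase.

We claim that

$$
r_j+\lambda(j-Tk)\le e^{-T}V. \tag{6}
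$$

*Case $j\le Tk$.* If $r_j\le0$, the left side is nonpositive. Otherwise (5) and (4) bound it by

$$
r_j\Big(1-\frac{Tk-j}{k}\Big)\le r_j\,e^{-(Tk-j)/k}\le e^{-T}V.
$$

*Case $j>Tk$.* Write $Tk=s+\theta$ with $s$ an integer and $0\le\theta<1$. Then $1\le s<j$. By (5), we have $r_j+\lambda(j-s)\le r_s$ and $r_j+\lambda(j-s-1)\le r_{s+1}$. Averaging with weights $1-\theta$ and $\theta$ gives

$$
r_j+\lambda(j-Tk)\le(1-\theta)r_s+\theta r_{s+1}\le(1-\theta/k)\,r_s\le e^{-T}V.
$$

Now sum (6) over the documents. Since $\sum_d(j_d-Tk_d)\ge t-TB=0$, we obtain $\sum_dr_{d,j_d}\le e^{-T}\sum_dV_d$. Hence

$$
F(Z_t)\ge(1-e^{-T})\sum_dV_d\ge(1-e^{-T})(\mathrm{OPT}_B-\beta N-\Lambda t).\qquad∎
$$

**Proof of Corollary 1.** The budget $B=N$ imposes no constraint. We have $h_\tau(j)\le h_0(j)+\log(\alpha_\tau/\alpha_0)$, and $g_0$ is superadditive, so $\mathrm{OPT}_N\le RN$. Theorem 1(a) gives $F(Z_t)\ge\mathrm{OPT}_N-N-e^{-t/N}RN\ge\mathrm{OPT}_N-(1+\varepsilon)N$. ∎

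**Proof of Corollary 2.** Let $S=(\beta+\Lambda)N$. Multiplying $\phi_0$ by $e^{(e-1)(\beta+\Lambda)}$ gives a valid placeholder. This lowers every feasible value by $(e-1)S$ and leaves the algorithm's choices unchanged. Theorem 1(a) for the new placeholder gives

$$
F(Z_B)-(e-1)S\ge(1-1/e)\big(\mathrm{OPT}_B-(e-1)S-S\big).
$$

The terms in $S$ cancel. ∎

## C Deferred proof of Theorem 2

We use the following result of Feige, Lovász and Tetali, which is also the starting point of the lower bounds in [5, 6].

**Theorem ([12]).** *Fix $A,\delta>0$. Given an integer $k$ and a family of subsets of a finite set $U$, each of size $|U|/k$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ of the sets partition $U$.*
- *No: for every $j\le Ak$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\delta$ of $U$.*

Instances with bounded $k$ can be decided by enumeration, so we may assume that $k$ exceeds any given constant. The No bound is then at most $1-e^{-j/k}+2\delta$. We may also assume that the number $K$ of sets is at least $k$.

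Below, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly over assignments, by choosing $A$ large, then $\delta$ small, and then $k$ large.

**Construction.** The vocabulary is $U$. The single document contains $r$ copies of each word, so $N=r|U|$. The budget is $B=k$. For an integer $\rho\ge1$, let

$$
\phi_0\equiv\frac1{|U|\,(1+(\rho-1)/k)}.
$$

Each set $S_\tau$ defines a topic equal to $\rho\phi_0$ on $S_\tau$ and to $\phi_0$ elsewhere. These topics are probability distributions. The score $u_{i\tau}$ is $\log\rho$ if $w_i\in S_\tau$, and $0$ otherwise.

Given an assignment, let $\nu_\tau$ be the fraction of the document assigned to $\tau$. Let $\mu_\tau\le1/k$ be the fraction that is assigned to $\tau$ and lies in $S_\tau$. Put $\mu=\sum_\tau\mu_\tau$ and $v=1-\mu$. We use the convention $0\log0=0$.

**Part (a).** Take $r=K^2$ and choose $\rho$ with $\log\rho=\log k+G+o(1)$. Stirling's formula gives $g_\tau(m)=m\log m-m-m\log\alpha+O_\alpha(\log(m+2))$. Since $K\le\sqrt N$,

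$$
F(Z)/N=\mu(\log k+G)+\sum_\tau\nu_\tau\log\nu_\tau+o(1). \tag{7}
$$

In the Yes case, the partition has value $(G-o(1))N$.

Consider the No case. Fix the numbers $\mu_\tau$. The excesses $\nu_\tau-\mu_\tau$ are nonnegative and sum to $v$. By convexity, $\sum_\tau\nu_\tau\log\nu_\tau$ is largest when one topic receives the whole excess. Since $\mu_\tau\le1/k$ and $x\log x$ is uniformly continuous on $[0,1]$,

$$
\sum_\tau\nu_\tau\log\nu_\tau\le\sum_\tau\mu_\tau\log\mu_\tau+v\log v+o(1).
$$

Put $x_\tau=k\mu_\tau\in[0,1]$ and $m(s)=\frac1k\sum_\tau\min(x_\tau,s)$. For $x\in[0,1]$ we have $x\log x=x-\int_0^1\min(x,s)\,ds/s$. Substituting into (7),

$$
F(Z)/N\le(G+1)\mu+v\log v-\int_0^1m(s)\frac{ds}s+o(1). \tag{8}
$$

Fix $s\in[1/A,1]$, and let $\theta k$ be the number of topics with $x_\tau>s$. Since $\sum_\tau x_\tau\le k$, we have $\theta\le A$. The No condition bounds the total $\mu_\tau$ of these topics by $1-e^{-\theta}+2\delta$. The other topics therefore have total $\mu_\tau$ at least $(e^{-\theta}-v)_+-2\delta$. Thus

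$$
m(s)\ge s\theta+(e^{-\theta}-v)_+-2\delta\ge m_v(s)-2\delta,
$$

where minimizing over $\theta\ge0$, at $e^{-\theta}=\max(s,v)$, gives

$$
m_v(s)=\begin{cases}-s\log v,&s<v,\\ s-v-s\log s,&s\ge v.\end{cases}
$$

Direct integration gives $\int_0^1m_v(s)\,ds/s=2\mu+v\log v$. Also $m_v(s)\le s-s\log s$, so the interval $(0,1/A)$ contributes at most $(2+\log A)/A$ to this integral. Since $m\ge0$,

$$
\int_0^1m(s)\frac{ds}s\ \ge\ 2\mu+v\log v-\frac{2+\log A}{A}-2\delta\log A.
$$

Together with (8), this yields

$$
F(Z)/N\le(G-1)\mu+o(1).
$$

If $T$ is finite, take $A\ge T$. An assignment with at most $Tk$ topics then has $\mu\le1-e^{-T}+2\delta$. If $T=\infty$, use $\mu\le1$. This proves (a).

**Part (b).** Take $r=1$, $\alpha=2^{-N^3}$ and $\rho=2^{3kN^2}$. These numbers have polynomial length. Put $L=\log(1/\alpha)$. Then $\log\rho=3Lk/N$ and $\Lambda=(1+o(1))L$. For $m\ge1$ we have $g_\tau(m)=(m-1)L+O(m\log m)$. An assignment using $\theta k\le k$ topics therefore satisfies

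$$
F(Z)/(\Lambda k)=3\mu-\theta+o(1).
$$

In the Yes case, $\mathrm{OPT}_B\ge(2-o(1))\Lambda k$. Since $N=o(1)\cdot\Lambda k$, the guarantee in (b) would give value at least $(2-3/e+\eta-o(1))\Lambda k$. In the No case,

$$
\mathrm{OPT}_B/(\Lambda k)\le\max_{0\le\theta\le1}\big(3(1-e^{-\theta})-\theta\big)+o(1)=2-3/e+o(1).
$$

The guarantee would thus distinguish the two cases. ∎

**Constant average sparsity.** Part (a) with $T=1$ also holds for corpora with $B=\kappa|D|$, for any fixed integer $\kappa\ge2$. Add $\lceil(k-\kappa)/(\kappa-1)\rceil$ one-word documents. This leaves between $k$ and $k+\kappa$ links for the long document. The new documents contribute between $0$ and $k\log\rho=o(1)\cdot N$ to $F$.

## D Analysis of Parallel-Expand-LDA

Fix a document with $n$ words. For $S\subseteq\mathcal O$, write $a(S)=\sum_i\max_{o\in S}a_{io}$ and $c(S)=\sum_{o\in S}c_o$. Differentiating gives

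$$
\partial_of(x)=\sum_i\int_0^{a_{io}}\exp\Big(-\sum_{o':\,a_{io'}>\xi}x_{o'}\Big)d\xi .
$$

So $\nabla f$ is nonincreasing in every coordinate, and $\partial_of(x)\le We^{-x_o}$. We also have

$$
f((1+\varepsilon)x)\le(1+\varepsilon)f(x),\qquad a(S)\le f(x)+\sum_{o\in S}\partial_of(x). \tag{9}
$$

The first inequality follows from concavity and $f(0)=0$. For the second, the integrands on the right sum to at least $1$ whenever $\xi<\max_{o\in S}a_{io}$.

**Rounding.** Fix $i$ and $\xi$, and let $m=\sum_{o:a_{io}>\xi}\bar x_o$. The probability that no drawn offer has $a_{io}>\xi$ is $(1-m/j_d)^{j_d}\le e^{-m}$. So the winning bids total at least $ny+f(\bar x)$ in expectation. The expected fees are $c_0(j_0)+c\cdot\bar x$. Facts 1 and 2 and the concavity of $\Psi$ give

$$
\mathbb E\,F_d(z_d)\ge\Psi(\bar x)\ge H_d(j_d).
$$

The output uses at most $j_d$ topics.

We will show that for every $1\le k\le n$, with $F^*=\mathrm{OPT}_{d,k}\ge0$,

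$$
H_d(k)\ge(1-1/e)(F^*-\beta n)-\Lambda'(k/e+1)-11\varepsilon(F^*+\beta n+\Lambda'k). \tag{10}
$$

Taking $k=j_d$ gives the per-document guarantee. For the corpus, let $k_d$ be the topic counts of an optimal assignment. Each $H_d$ is nondecreasing, so step 3 ensures $\sum_dH_d(j_d)\ge\sum_dH_d(k_d)$. Summing (10) at $k=k_d$ gives the stated bound.

**Step 1: a comparison set for each stage.** Between integers, the derivative of $g_\tau(x)/x$ is $c_\tau(\lfloor x\rfloor)/x^2$. By Lemma 1 this is at most $\beta/x+\Lambda'/x^2$ for $0<x<\ell$. Integrating from $pm$ to $m$ gives, for $0<p\le1$ and $1\le m\le\ell$,

$$
g_\tau(pm)\ge p\,g_\tau(m)-\beta pm\log(1/p)-\Lambda'(1-p). \tag{11}
$$

Let $z^*$ attain $F^*$, with counts $n^*_\tau$, and fix a stage $s$. For each topic used by $z^*$, let $j=\lfloor p_sn_\tau^*\rfloor<n$. Choose the offer $(\tau,j')\in\mathcal O$ with the largest $j'\le j$. These at most $k$ offers form a set $S_s$.

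We have $j\le(1+\varepsilon)j'$, so

$$
h_\tau(j)-h_\tau(j')\le\frac{\varepsilon j'}{\alpha_\tau+j'}\le\varepsilon\beta,\qquad c_\tau(j')\le c_\tau(j).
$$

Put $Y=g_0(n)-ny$. Give each word to the offer of its topic in $z^*$. The equality case of (1), followed by (11), gives

$$
\begin{aligned}
a(S_s)-\frac{c(S_s)}{p_s}&\ge\sum_iu_{iz_i^*}+\sum_\tau\frac{g_\tau(p_sn^*_\tau)}{p_s}-ny-\varepsilon\beta n\\
&\ge F^*+Y-\beta n\log\frac1{p_s}-\Lambda'k\Big(\frac1{p_s}-1\Big)-\varepsilon\beta n.
\end{aligned}
$$

Set $p_q=1$ and $\Delta_s=p_{s+1}-p_s$. With sums over $0\le s<q$,

$$
\sum_s\Delta_s=1-\frac1e,\qquad\sum_s\frac{\Delta_s}{p_s}=q(e^\varepsilon-1)\le1+\varepsilon,\qquad\sum_s\Delta_s\log\frac1{p_s}\le1-\frac2e+\varepsilon.
$$

The last bound follows by comparison with $\int_{1/e}^1\log(1/p)\,dp=1-2/e$. Therefore

$$
\sum_s\Delta_s\Big(a(S_s)-\frac{c(S_s)}{p_s}\Big)\ge Q, \tag{12}
$$

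where

$$
Q:=(1-1/e)(F^*+Y)-(1-2/e+2\varepsilon)\beta n-(1/e+\varepsilon)\Lambda'k.
$$

Since $a(S_s)\le kW$, inequality (12) also shows that $Q\le kW$.

**Step 2: one price.** Fix a grid value $\lambda$. Let $f_s$ be the value of $f$ after stage $s$, and let $f_{-1}\ge0$ be its initial value. An update from $x$ to $x'\le(1+\varepsilon)x$ in stage $s$ changes only active coordinates. Hence

$$
f(x')-f(x)\ge(x'-x)\cdot\nabla f((1+\varepsilon)x)\ge b\cdot(x'-x)/p_s.
$$

Initially $b\cdot x=\varepsilon W$, so $b\cdot x^\lambda\le\varepsilon W+\sum_sp_s(f_s-f_{s-1})$. Summation by parts gives

$$
f(x^\lambda)-b\cdot x^\lambda\ge\sum_s\Delta_sf_s-\varepsilon W.
$$

No offer is active at the end of stage $s$. Applying the second inequality of (9) at $(1+\varepsilon)x$, and then the first, gives

$$
(1+\varepsilon)f_s\ge a(S_s)-\big(c(S_s)+\lambda k\big)/p_s.
$$

Combining these bounds with (12),

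$$
f(x^\lambda)-c\cdot x^\lambda-\lambda\|x^\lambda\|_1\ge\frac{Q}{1+\varepsilon}-\lambda k-\varepsilon W. \tag{13}
$$

**Step 3: from prices to budgets.** Linear programming duality gives

$$
H_d(k)-C=\min_{\mu\ge0}\big(\mu k+J(\mu)\big),\qquad J(\mu)=\max_{x\in X}\big(f(x)-c\cdot x-\mu\|x\|_1\big).
$$

We have $J(\mu)\ge0$ because $0\in X$. If $\mu\ge W$, then $\mu k+J(\mu)\ge kW\ge Q$. This covers all $\mu$ when $W=0$.

If $\mu<W$, let $\lambda$ be the smallest grid value with $\lambda\ge\mu$. Then $\lambda\le(1+\varepsilon)\mu+\varepsilon W/n$. Using (13) and $k\le n$,

$$
J(\mu)\ge\frac{J(\mu)}{1+\varepsilon}\ge\frac{Q}{(1+\varepsilon)^2}-\mu k-2\varepsilon W.
$$

The two cases together give

$$
H_d(k)\ge C+Q-2\varepsilon(Q_++W). \tag{14}
$$

**Step 4: collecting terms.** Since $j_0=\lfloor n/e\rfloor$, we have $ny/e-c_0(j_0)=g_0(n/e)$. By (11) with $p=1/e$,

$$
C+(1-1/e)Y=-c_0(j_0)-\frac Ye=g_0(n/e)-\frac{g_0(n)}e\ge-\frac{\beta n}e-(1-1/e)\Lambda'. \tag{15}
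$$

It follows that

$$
C+Q\ge(1-1/e)(F^*-\beta n)-\Lambda'(k/e+1)-\varepsilon(2\beta n+\Lambda'k).
$$

As $c_0(j_0)\ge0$, inequality (15) also gives $Y\le\beta n+2\Lambda'$. Hence $Q_+\le F^*+\beta n+2\Lambda'$.

For an offer $o$ of topic $\tau$, we have $a_{io}\le u_{i\tau}+h_\tau(n-1)-y$, because the right side is nonnegative. Summing over $i$ and using (2) and Lemma 1,

$$
\sum_ia_{io}\le F_d(\tau,\dots,\tau)+Y+c_\tau(n-1)\le F^*+2\beta n+3\Lambda'.
$$

This bounds $W$. Substituting the bounds on $C+Q$, $Q_+$ and $W$ into (14) proves (10).

**Number of rounds.** An active offer satisfies $\lambda\le b_o<We^{-x_o}$. So its coordinate started above $\varepsilon/M$ and is currently below $\log(W/\lambda)\le\log(2n/\varepsilon)$. It can therefore be active in at most

$$
1+\log_{1+\varepsilon}\big(M\varepsilon^{-1}\log(2n/\varepsilon)\big)
$$

rounds. Within a stage, an inactive offer stays inactive because $\nabla f$ is nonincreasing. The same quantity thus bounds the number of updates in a stage. Multiplying by the $1/\varepsilon$ stages gives the stated number of rounds.

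**Time and work.** Sort the offers by $a_{io}$ once for each word. Prefix sums then give the full gradient in $O(nM)$ work and $O(\log 2nM)$ time. There are $O(\varepsilon^{-1}\log(n/\varepsilon))$ prices per document.

The linear program in step 2 has two constraints, so it has an optimum supported on at most two vectors. We try all pairs in parallel. Each $H_d$ is concave, so step 3 gives one link to every document and then takes the $B-|D|$ largest increments $H_d(j+1)-H_d(j)$. Sorting the increments takes $O(\log N)=O(\log|D|+\log\ell)$ time and $O(N\log N)$ work [8]. After duplicate draws are removed, steps 4 and 5 need only sums and maxima over $O(nM)$ values per document. Adding these costs gives the stated bounds.

**High probability.** Step 5 ensures $0\le F(Z)\le\mathrm{OPT}_B$. Markov's inequality, applied to $\mathrm{OPT}_B-F(Z)$, gives

$$
\Pr\big[F(Z)<\mathbb E\,F(Z)-\varepsilon\,\mathrm{OPT}_B\big]\le\frac1{1+\varepsilon}.
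$$

The best of $\lceil\log_{1+\varepsilon}(1/\delta)\rceil$ independent repetitions therefore fails with probability at most $\delta$. ∎
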